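# Learning Graph Connectivity from Partially-Observed Cascades without a Tree-Like Base Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact recovery of a directed graph from independent cascades whose seeds are known and whose other infection times are revealed at random. The guarantee of Woo, Ok and Yi requires a known, locally tree-like set of candidate edges and very few seeds. We obtain their sample complexity with no prior information on the edges and with a seed probability that need not vanish as the network grows. This holds for constant propagation strength and balanced degrees, under a separation condition that large random regular graphs satisfy. The estimator uses exhaustive search, and its rate is optimal. We also give two polynomial-time algorithms. The first works under the original hypotheses, improves the original bound by up to a logarithmic factor, and is optimal on every instance at polynomially small error probability. The second needs only the true graph to be locally tree-like and attains the minimax rate for that class. This rate shows that the separation condition cannot be dropped.

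## 1 Introduction

A contagion leaves a record of when nodes were infected, but rarely of who infected them. *Graph learning* asks how many such records, called cascades, determine the underlying edges. The question is hardest when most time logs are missing, because a parent and its child are then seldom seen in the same cascade.

Woo et al. [2020] analyzed this problem for the independent cascade (IC) model. Each of $n$ nodes has $d$ true parents among $D$ candidates listed in a base graph. A node is a seed with probability $\theta_0$, an edge transmits with probability $\theta$, cascades last $T$ steps, and each log is revealed with probability $r$. Put $\eta=d\theta$ and $\alpha=\sum_{t=1}^T\eta^t$. Their main theorem says that their algorithm `ITRES` is correct with probability $1-\delta$ given

$$O\!\left(\frac{d\log(n/\delta)}{r\theta_0\alpha}\right)\tag{1}$$

cascades. The factor $\alpha$, which can be polynomial in $n$, is the benefit of long cascades.

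That theorem has two strong hypotheses. The base graph must be a tree to depth $T$ around every node, which forces $D\le n^{1/T}$ and excludes learning without prior information. Also $\theta_0<D/(64dn)$, so the whole network has fewer than $D/(64d)$ seeds on average.

We remove these hypotheses, and we improve the rate when they do hold. Each row below guarantees recovery from $O(d\log(n/\delta)/(\theta_0R))$ cascades. The hypotheses of the first row imply those of all the others.

| Result | Base graph | True graph | Bound on $\theta_0$ | $R$ | Time |
|---|---|---|---|---|---|
| Woo et al. | tree-like | any subgraph | $D/(64dn)$ | $r\alpha$ | polynomial |
| Theorem 4.1 | any | separated | $1/(8d^T)$ | $r\alpha/(1+\theta\Delta)$ | exponential |
| Theorem 4.2 | tree-like | any subgraph | $1/(64dD^{T-1})$ | $\Lambda\ge r\alpha$ | polynomial |
| Theorem 4.3 | any | tree-like | $1/(8d^T)$ | $r\eta+r^2(1-\theta)\alpha$ | polynomial |

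Here $\Delta$ is the largest true out-degree. Woo et al. treat $\eta$ as a constant, and then $1+\theta\Delta=O(1)$ whenever $\Delta=O(d)$. The quantity $\Lambda$ also credits an edge with the logs revealed downstream of it. Theorem 4.4 gives a lower bound for each of our three rows.

### 1.1 Related Work

With full observation, Netrapalli and Sanghavi [2012] analyzed maximum likelihood and a greedy covering rule under correlation decay, which here means $\eta<1$. Pouget-Abadie and Horel [2015] took a sparse recovery approach, and Park and Honorio [2016] proved lower bounds. Chen et al. [2021] avoided structural assumptions by using only the seeds and the first step. This amounts to setting $T=1$ and forfeits the factor $\alpha/\eta$.

With incomplete data, Amin et al. [2014] and Hoffmann and Caramanis [2019] treated absent or noisy timestamps, and He et al. [2016] learned influence functions from randomly missing activations. Lokhov [2016] and Wilinski and Lokhov [2021, 2024] developed message-passing methods for hidden nodes and evaluated them numerically. We know of no improvement on (1) in the model of Woo et al.

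Several of our ingredients are borrowed. Propagating feasible infection times is the idea of Woo et al., and treating parent selection as a covering problem goes back to Netrapalli and Sanghavi. Accepting an explanation only when it is unique resembles the definite-defectives rule in group testing [Aldridge et al., 2014]. Ruling out edges by distances from random sources appears in graph reconstruction [Mathieu and Zhou, 2023]. Our pair tests extend the first-step and co-infection statistics in the works above. The lower bounds use Le Cam's two-point method, and Proposition 5.1 uses the usual exploration bound on short cycles [Lubetzky and Sly, 2010].

## 2 Model and Goal

We adopt the model of Woo et al., including their assumptions A1 and A2.

**Base and true graphs.** The base graph $G=(V,E)$ is known, and the true graph $G^+=(V,E^+)$ is an unknown subgraph. Both are directed, without loops or parallel edges. The parent sets of $v$ are $V_v$ and $V_v^+$, of sizes $D$ and $d$, where $2\le d<D$. A complete base graph represents the absence of prior information.

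A graph is *tree-like* if there is at most one walk of length at most $T$ from any node to any node, counting walks of length zero. The tree hypothesis of Woo et al. implies that $G$ is tree-like, and hence that $n\ge D^T$.

**Cascade model.** We use the live-edge form of the IC model [Kempe et al., 2003]. Independently, each node is a seed with probability $\theta_0$ and each true edge is live with probability $\theta$. A path is *open* if it starts at a seed and all its edges are live. The infection time $t_v$ is the length of a shortest open path to $v$, or $\infty$ if there is none of length at most $T$.

**Observation structure.** There are $C$ independent cascades, indexed by $k$. The seed set $S^k$ is known. Each node reveals $t_v^k$ with probability $r$, independently of everything else.

**Goal.** We want an estimator with $Q(\hat G):=\mathbb P[\hat G=G^+]\ge1-\delta$.

## 3 Algorithm

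### 3.1 Rationale

One might return any graph consistent with the logs, but a direct union bound does not justify this. With one seed per cascade on average, a wrong graph remains consistent with probability at least $e^{-O(C)}$. There can be $n^{\Theta(nd)}$ wrong graphs, and we want to allow $C\ll n$.

We therefore ask a graph to supply evidence for its own edges as well. Judged by its own distances from the seeds, every alternative parent set should fail to explain many logs. For a wrong graph, one of those alternatives is the true parent set. Each log counted against that set was caused by an infection that the wrong graph considers impossible. Strong evidence thus requires many such infections, and one of them will be revealed.

The two faster algorithms use extra structure. In a tree-like base graph, one log can identify an entire infection path. In a tree-like true graph, a false parent predicts an infection less well than a true parent does.

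### 3.2 Description

**`Margin`.** A *candidate* is a spanning subgraph $H\subseteq G$ whose parent sets $V_v^H$ all have size $d$. Let $\ell_H^k(v)$ be the distance in $H$ from $S^k$ to $v$. An infection $(k,v)$ is *early* for $H$ if $t_v^k<\ell_H^k(v)$. We call $H$ *consistent* if no early infection is revealed. For $W\subseteq V_v$ with $|W|=d$, define

$$N_H(v,W)=\#\{k:\ v\text{ is revealed},\ 1\le t_v^k\le T,\ \ell_H^k(w)\ge t_v^k\ \text{ for all }w\in W\},$$

$$\operatorname{mar}(H)=\min_{v}\ \min_{W\ne V_v^H}\frac{N_H(v,W)}{|W\setminus V_v^H|}.$$

Return a consistent candidate with the largest margin.

**`Trace`** (for tree-like $G$). Let $A_j(w)$ be the set of nodes with a walk of length $j$ to $w$ in $G$. Take two disjoint batches of $m=\lfloor C/2\rfloor$ cascades.

*Certification step.* In the first batch, each revealed log with $1\le t_z^k\le T$ gives a *suspect set*
$$\{w\in V_z:A_{t_z^k-1}(w)\cap S^k\ne\emptyset\}.$$
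Let $R_z(w)$ count the suspect sets of $z$ containing $w$. Let $R_z(u,U)$ count those whose intersection with $U$ is $\{u\}$. A nonempty $U\subseteq V_z$ *passes* if
$$\min_{u\in U}R_z(u,U)>\max_{w\in V_z\setminus U}R_z(w),$$
where an empty maximum is zero. Let $\hat d$ be the largest size of a passing set at any node. A node $z$ is *settled* if it has a passing set $\hat V_z$ of size $\hat d$.

*Tracing step.* In the second batch, consider each revealed log of a settled node $z$ with $1\le t_z^k\le T$. If $\bigcup_{u\in\hat V_z}A_{t_z^k-1}(u)$ contains exactly one seed, output every edge of the base path of length $t_z^k$ from that seed to $z$.

**`Pair`.** For $wv\in E$, a cascade is a trial of

- type 0 if $w$ is a seed, $v$ is revealed, and $t_v>0$;
- type 1 if both nodes are revealed, $1\le t_w<T$, and $t_v>t_w$.

A trial succeeds if $t_v=t_w+1$. Put $\gamma_0=\theta/4$, $\gamma_1=\theta(1+\theta)/2$ and $\tau=\delta/(4n^2)$. Suppose type $i$ has $n_i$ trials and $s_i$ successes. Output $wv$ if $\mathbb P[\mathrm{Bin}(n_i,\gamma_i)\ge s_i]\le\tau$ for some $i$.

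**Running time.** `Margin` uses $d$ and searches exhaustively. In `Trace`, dynamic programming counts the seeds in all the sets $A_j(w)$, and a passing set must be a prefix of $V_z$ sorted by decreasing $R_z(w)$. It therefore takes $O(C|E|(T+D))$ operations, and it needs none of $d,\theta,\theta_0,r$. `Pair` uses $\theta$ and takes $O(C|E|)$ arithmetic operations.

## 4 Analysis

Write $L=\log(n/\delta)$. We need two more definitions.

**Separation.** Let $w\in V_v\setminus V_v^+$. A true walk of length $t$ ending at $v$ is *$w$-ambiguous* if its first node has a different walk to $v$, of length at most $t$, in $G^++wv$. We call $G^+$ *separated* if, for all such $v,w$ and all $1\le t\le T$, at most $d^{t-1}/2$ of these walks are $w$-ambiguous.

If $G$ is tree-like, no walk is ambiguous, so every true graph is separated. Section 5 gives examples in the complete base graph.

**Downstream revelation.** Let $\rho_j(v)$ be the probability that a revealed node, possibly $v$ itself, is reachable from $v$ by a live path of length at most $j$. Define
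$$\Lambda=\min_v\sum_{t=1}^T\eta^t\rho_{T-t}(v).$$
Since $\rho_j(v)\ge r$, we have $\Lambda\ge r\alpha$.

### 4.1 Sample Complexity Analysis

**Sufficient sample complexity.** Our main result places no restriction on the base graph.

**Theorem 4.1.** *Let $G$ be arbitrary, let $G^+$ be separated, and let $\theta_0\le1/(8d^T)$. For any $\delta\in(0,1)$, `Margin` has $Q(\hat G)\ge1-\delta$ if*
$$C\ge160\,(1+\theta\Delta)\,\frac{dL}{r\theta_0\alpha}.$$

The next result covers every instance of the theorem of Woo et al. Its seed condition follows from theirs because $n\ge D^T$, and is the form used in their proof.

**Theorem 4.2.** *Let $G$ be tree-like and let $\theta_0\le1/(64dD^{T-1})$. For any $\delta\in(0,1)$, `Trace` has $Q(\hat G)\ge1-\delta$ if*
$$C\ge1000\,\frac{dL}{\theta_0\Lambda}.$$

The third result does not assume separation.

**Theorem 4.3.** *Let $G$ be arbitrary, let $G^+$ be tree-like, and let $\theta_0\le1/(8d^T)$. For any $\delta\in(0,1)$, `Pair` has $Q(\hat G)\ge1-\delta$ if*
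$$C\ge1536\,\frac{dL}{r\theta_0\,(\eta+r(1-\theta)\alpha)}.$$

In particular, `Pair` attains (1) in polynomial time whenever $r$ and $1-\theta$ are bounded below.

**Necessary sample complexity.**

**Theorem 4.4.** *Let $\delta\le1/2$.*

*(a) Under the hypotheses of Theorem 4.2, for every $G^+$ there is a candidate $G'$, obtained by changing one parent of one node, such that telling $G^+$ from $G'$ with error at most $\delta$ under each requires*
$$C\ge\frac{d\log(1/(4\delta))}{4\theta_0\Lambda}.$$

*Now let $G$ be complete and $\theta_0\le1/(8d^T)$. For each statement below there is $n_0=(2d)^{O(T)}$, depending only on $d$ and $T$, such that the statement holds for every multiple $n\ge n_0^2$ of $n_0$.*

*(b) For $d\ge4$, achieving $Q\ge1-\delta$ on all separated true graphs with $\Delta\le d+1$ requires*
$$C\ge\frac{dL}{16\,r\theta_0\alpha}.$$

*(c) Achieving $Q\ge1-\delta$ on all tree-like true graphs with $\Delta\le d+2$ requires*
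$$C\ge\frac{dL}{32\,r\theta_0\,(\eta+r(1-\theta)\alpha)}.$$

By (a), `Trace` is optimal up to a constant on each instance when $\delta\le n^{-2}$. By (b), Theorem 4.1 is optimal for constant $\eta$ and $\Delta=O(d)$. By (c), Theorem 4.3 is optimal up to an absolute constant. Part (c) also shows that (1) can fail without separation, by a factor of order $\min\{1/r,\alpha/\eta\}$.

### 4.2 Proofs of Theorems

Put $b=\theta_0\alpha/d$ and $\omega=\theta_0\Lambda/d$. Exactly $d^t$ true walks of length $t$ end at each node. Hence $\mathbb P[t_v=t]\le\theta_0\eta^t$, and

$$\mathbb P[\text{an open path of length at most }T\text{ ends with a given edge}]\le b.\tag{2}$$

Each of our seed conditions implies $\theta_0\alpha\le1/4$. For a sum $Y$ of independent $[0,1]$-valued variables, we use the Chernoff bounds

$$\mathbb P[Y\le\mu/2]\le e^{-\mu/8}\quad(\mathbb EY\ge\mu),\qquad \mathbb P[Y\ge y]\le(e\,\mathbb EY/y)^y\quad(y>0).\tag{3}$$

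All lemmas are proved in Appendix A.

**Proof of Theorem 4.1.** The first lemma gives the true graph a large margin.

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, let $W\subseteq V_v$ have $|W|=d$ and $|W\setminus V_v^+|=j\ge1$. Each cascade contributes to $N_{G^+}(v,W)$ with probability at least $jrb/4$.*

The second limits the margin of a wrong graph. It needs neither separation nor a seed condition.

**Lemma 4.2.** *Fix a candidate $H$ and put $Z_H=\sum_vN_H(v,V_v^+)$. For every $y\ge0$,*
$$\mathbb P[H\text{ is consistent and }Z_H\ge y]\le\exp\!\left(-\frac{y}{1+\theta\Delta}\right).$$

Let $M=Crb/8$, so that $M\ge20(1+\theta\Delta)L$. At most $n(dD)^j\le n^{3j}$ pairs $(v,W)$ have $|W\setminus V_v^+|=j$. By Lemma 4.1 and (3),
$$\mathbb P[\operatorname{mar}(G^+)<M]\le\sum_{j\ge1}n^{3j}e^{-jM/4}\le\sum_{j\ge1}(\delta/n^2)^j\le\delta/2.$$

At most $(ndD)^j\le n^{3j}$ candidates omit exactly $j$ true edges. If such a candidate $H$ has margin at least $M$, taking $W=V_v^+$ at every node where it is wrong gives $Z_H\ge jM$. By Lemma 4.2, the probability that some consistent $H\ne G^+$ has margin at least $M$ is at most
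$$\sum_{j\ge1}n^{3j}e^{-20jL}\le\delta/2.$$
Since $G^+$ is always consistent, the theorem follows. □

**Proof of Theorem 4.2.** We first check the certificate. The set $V_z^+$ meets every suspect set of $z$. If $U$ passes, every set counted by $R_z(u,U)$ with $u\in U\setminus V_z^+$ therefore contains a member of $V_z^+\setminus U$. Thus
$$|U\setminus V_z^+|\,\min_{u\in U}R_z(u,U)\le|V_z^+\setminus U|\,\max_{w\in V_z\setminus U}R_z(w).$$
So either $U\subseteq V_z^+$ or $|U|<d$.

Call $z$ *good* if $V_z^+$ passes, and *bad* otherwise. If any good node exists, then $\hat d=d$ and the settled nodes are exactly the good ones. In that case every traced path is an actual infection path, so no false edge is output.

Define
$$B_t(z)=\{z\}\cup\bigcup_{u\in V_z^+}\bigcup_{j<t}A_j(u).$$
A true path of length $1\le t\le T$ ending at $z$ is *clean* if it is open and its first node is the only seed in $B_t(z)$. A second-batch clean path to a revealed good node is traced. In the analysis we define suspect sets for unrevealed infections too.

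**Lemma 4.3.** *Under the hypotheses of Theorem 4.2:*

1. *$\omega\le\min\{1,Tr\}\,b$.*
2. *For $u\in V_z^+$, a cascade gives $z$ a suspect set meeting $V_z^+$ in exactly $\{u\}$ with probability at least $31b/32$. For $w\in V_z\setminus V_z^+$, it gives one containing $w$ with probability at most $b/64$.*
3. *For every true edge there are numbers $x_z\in[0,rb]$, with sum $X\ge31\omega/32$, that satisfy the following. For every $Z\subseteq V$, with probability at least $\sum_{z\in Z}x_z$, a cascade has a clean path through that edge ending at a revealed node of $Z$.*

We have $m\omega\ge400L$. By part 1 and $n\ge D^T$,
$$mb\ge400L,\qquad \lambda:=mrb\ge400L/T\ge400\log D.$$

Count the events of part 2 in the first batch, ignoring revelation. By (3), except with probability $n^2e^{-mb/50}$, every true-parent count is at least $0.48mb$ and every false-parent count is at most $0.06mb$. Condition on first-batch cascades with this property.

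Whether $z$ is good now depends only on the revelations of $z$, so these events are independent across nodes. Compare $R_z(u,V_z^+)$ and $R_z(w)$ with $0.24\lambda$. By (3), $z$ is bad with probability at most $q=De^{-0.06\lambda}$. Since $\lambda\ge400\log D$, we have $2eq\le e^{-\lambda/20}$.

Fix a true edge. Applying (3) with weights $x_z/(rb)$ gives
$$\mathbb P\Big[\sum_{z\text{ bad}}x_z\ge X/2\Big]\le(2eq)^{X/(2rb)}\le e^{-mX/40}.$$
Outside this event a good node exists, and by part 3 the second batch misses the edge with probability at most $e^{-mX/2}$. Summing over edges, the total failure probability is at most $3n^2e^{-8L}\le\delta$. □

**Proof of Theorem 4.3.**

**Lemma 4.4.** *Under the hypotheses of Theorem 4.3, let $wv\in E$, $0\le t<T$ and $F_t=\{t_w=t<t_v\}$.*

1. *If $wv\in E^+$, then $\mathbb P[F_t]\ge\theta_0\eta^t/2$ and $\mathbb P[t_v=t+1\mid F_t]\ge\theta$.*
2. *If $wv\notin E^+$ and $\mathbb P[F_t]>0$, this conditional probability is at most $\gamma_0$ for $t=0$ and at most $\gamma_1$ for $t\ge1$.*

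Given $n_i$, the count $s_i$ is binomial, and its parameter is an average of these conditional probabilities. A false edge is therefore output with probability at most $2\tau$.

For $\gamma<\theta$, the affinity $a(\gamma)=\sqrt{\theta\gamma}+\sqrt{(1-\theta)(1-\gamma)}$ satisfies
$$1-a(\gamma)\ge\frac{(\theta-\gamma)^2}{8}\Big(\frac1\theta+\frac1{1-\gamma}\Big).$$
Hence $a(\gamma_i)\le e^{-g_i}$, where $g_0=\theta/16$ and $g_1=\theta(1-\theta)/48$. The likelihood-ratio test between $\mathrm{Bin}(n_i,\gamma_i)$ and $\mathrm{Bin}(n_i,\theta)$ is a threshold test whose two errors sum to at most $a(\gamma_i)^{n_i}$. If $n_ig_i\ge4L$, this is at most $\tau$. Every count that reaches the threshold is then accepted by `Pair`, so a true edge is missed with probability at most $\tau$.

For a true edge, let $p_i$ be the probability of a type-$i$ trial. Lemma 4.4 gives
$$p_0g_0+p_1g_1\ge\frac{r\theta_0}{d}\Big(\frac{\eta}{32}+\frac{r(1-\theta)(\alpha-\eta)}{96}\Big)\ge\frac{r\theta_0(\eta+r(1-\theta)\alpha)}{96d}.$$
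So $Cp_ig_i\ge8L$ for some $i$. By (3) and $g_i\le1/8$, we have $n_ig_i\ge4L$ except with probability $\tau$. Each pair is thus misclassified with probability at most $2\tau$, and a union bound finishes the proof. □

**Proof of Theorem 4.4.**

**Lemma 4.5.** *Suppose the observations of one cascade under two graphs on the same nodes can be coupled to differ with probability at most $\epsilon\le1/2$. Form $J$ disjoint blocks, each a copy of either graph. Identifying all the blocks with worst-case error at most $\delta\le1/2$ requires $C\ge\log(J/(4\delta))/(2\epsilon)$.*

In (b) and (c) the blocks have $n_0\ge8$ nodes, so $J=n/n_0\ge\max\{8,\sqrt n\}$. The lemma then gives $C\ge L/(8\epsilon)$.

(a) Take $v$ attaining the minimum in $\Lambda$, and replace a true edge $uv$ by a false edge $u'v$ of $G$. Use the same randomness in both graphs, with one shared coin for the disputed edge. The observations agree unless, in one of the graphs, an open path of length at most $T$ passes through that edge and ends at a revealed node.

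Since $G$ is tree-like, the possible portions before and after $v$ use disjoint edges. Also $\rho_j(v)$ is the same in both graphs. We may therefore take
$$\epsilon=2\sum_{t=1}^Td^{t-1}\theta_0\theta^t\rho_{T-t}(v)=2\omega.$$
Apply the lemma with $J=1$.

(b) For all $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ on $k^{O(g)}$ nodes [Erdős and Sachs, 1963]. Take $k=2d$ and $g=4T+2$, and orient the graph along Euler tours so that all in- and out-degrees are $d$. Choose nodes $c_0,\dots,c_d$ in $d+1$ disjoint copies. Add a node $v$ whose parents are $c_2,\dots,c_d$ and one of $c_0,c_1$.

Every disjoint union of such blocks is separated, by Proposition 5.1(a). The node $v$ has no children, so the shared-coin coupling and (2) allow $\epsilon=2rb$.

(c) Let $\mathsf S(q)$ be the layered de Bruijn graph on $\mathbb Z_{T+2}\times\mathbb Z_q^T$, in which $(i,x_1\cdots x_T)$ has parents $(i-1,x_2\cdots x_Ty)$ for $y\in\mathbb Z_q$. It is tree-like: the layers determine the length of a short walk, and the last letters of its first node determine its steps.

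In $\mathsf S(d)$, take a node $c$ with parents $c_1,\dots,c_d$. Add *twins* $u,u'$, each with the same parents as $c_1$. Add $v$ with parents $c_2,\dots,c_d$ and one of the twins. Walks into the new nodes mirror walks into $c_1$ or $c$, so both versions are tree-like, and $\Delta\le d+2$.

Couple the versions with shared randomness, with one exception. If neither twin is a seed or revealed, exchange the coins of $au$ and $au'$ in the second version, for every common parent $a$. This preserves the distribution and makes the observations identical in that case.

A difference now requires $v$ to be revealed, the disputed edge to be live, and one of two further events:

- A twin is a seed.
- A twin is revealed, and some common parent infected by time $T-2$ has a live edge to exactly one twin.

We may therefore take
$$\epsilon=r\theta\Big(2\theta_0+2r\cdot2\theta(1-\theta)\cdot d\theta_0\sum_{t=0}^{T-2}\eta^t\Big)=\frac{r\theta_0}{d}\big(2\eta+4r(1-\theta)(\alpha-\eta)\big).$$
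This is at most $4b\le1/2$, and also at most $4r\theta_0(\eta+r(1-\theta)\alpha)/d$. □

## 5 Evaluation on Graph Families

We evaluate the bounds analytically and report no experiments.

### 5.1 Learning with No Prior Information

**Proposition 5.1.** *Let the base graph be complete.*

*(a) If $d\ge4$ and the undirected multigraph underlying $G^+$ has girth at least $4T+2$, then $G^+$ is separated.*

*(b) Fix $d\ge8$. A uniformly random digraph with all in- and out-degrees $d$ is separated with probability $1-O_d(d^{6T}/n)$.*

Thus, for fixed $d\ge8$ and $d^T\le n^{1/7}$, Theorem 4.1 attains (1) on almost all regular digraphs, for every $r$.

*Proof.* Fix $v$ and a false parent $w$. Let $\Gamma$ be the union of the walks of length at most $T$ into $v$ in $G^++wv$. Its cycle rank is
$$\chi=|E(\Gamma)|-|V(\Gamma)|+1=\deg(v)+\sum_{a\ne v}(\deg(a)-1),$$
where $\deg$ is out-degree in $\Gamma$ and every summand is nonnegative. Call $v$ and all nodes of out-degree at least two *forks*. The forks have at most $2\chi$ outgoing edges in total.

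Let $(a_t,\dots,a_0=v)$ be $w$-ambiguous. The competing walk stops or departs from it at a fork $a_i$. Here $i\ge2$, because there are no loops or parallel edges. Take the least $i\ge2$ for which $a_i$ is a fork.

Each of $a_{i-1},\dots,a_2$ has a single outgoing edge, which does not lead to $v$. So the edge $a_ia_{i-1}$ determines the rest of the walk: follow the unique outgoing edges until a true parent of $v$ is reached. Each such ending extends to $d^{t-i}\le d^{t-2}$ walks. Hence at most $2\chi d^{t-2}$ walks are $w$-ambiguous, and it suffices to show $\chi\le d/4$.

(a) The union of the true walks of length at most $T$ into $v$ or $w$ has undirected components of radius at most $2T$. A cycle in it would imply a cycle of length at most $4T+1$. It is therefore a forest, and $\chi\le1$.

(b) Match $nd$ in-stubs uniformly to $nd$ out-stubs. For fixed $d$, the result has no loops or parallel edges with probability bounded away from zero as $n\to\infty$, and it is then uniform [Chen and Olvera-Cravioto, 2013].

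Starting from the added edge $wv$, expose the at most $4d^T$ other edges of $\Gamma$ in breadth-first order. The cycle rank increases only when an exposed tail has already been seen. We may assume $4d^T\le n$, and then this has conditional probability $O(d^T/n)$. Thus $\mathbb P[\chi\ge3]=O(d^{6T}/n^3)$. Take a union bound over $(v,w)$. □

### 5.2 Gain under the Original Hypotheses

**Proposition 5.2.** *Let $G^+$ be tree-like with all out-degrees $d$. Then $\Lambda/(r\alpha)=\Omega(\min\{T,r^{-1/2}\})$ for $\eta=1$, and $\Lambda/(r\alpha)=\Omega_\eta(\min\{T,\log(1/r)\})$ for fixed $\eta>1$.*

*Proof.* Here $\rho_j$ does not depend on the node and is nondecreasing in $j$. We have $\rho_0=r$ and
$$\rho_{j+1}=1-(1-r)(1-\theta\rho_j)^d\ge r+(1-r)(1-e^{-\eta\rho_j}).$$

If $\eta=1$ and $\rho_j\le\sqrt r/2$, then $\rho_{j+1}-\rho_j\ge r-r\rho_j-\rho_j^2/2\ge3r/8$. So $\rho_j\ge\min\{3(j+1)r/8,\sqrt r/2\}$. Summing over $j<T$ proves the first claim.

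If $\eta>1$, the bound $1-e^{-x}\ge x/(1+x)$ gives $1/\rho_{j+1}\le1+1/(\eta\rho_j)$. Hence $1/\rho_j\le\eta/(\eta-1)+1/(r\eta^j)$. Each $j<T$ with $r\eta^j\le1$ thus contributes $\eta^{T-j}\rho_j=\Omega_\eta(r\alpha)$ to $\Lambda$. □

For example, take $G=\mathsf S(D)$ and keep the edges with $y-x_1\in\{1,\dots,d\}$. This base graph meets the tree hypothesis of Woo et al., and $T=\Theta(\log n)$ for fixed $D$. For fixed $\eta\ge1$ and small $r$, Theorem 4.2 improves (1) by a factor $\Theta(\log n)$.

## 6 Conclusion

The rate (1) does not require a tree-like base graph. With balanced degrees it follows from separation of the true graph, and without separation the cost of missing logs can be quadratic in $1/r$. When a tree-like base graph is available, tracing whole paths gives the optimal rate on each instance. We leave open whether Theorem 4.1 can be achieved in polynomial time for all $r$, and whether its factor $1+\theta\Delta$ is necessary.

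## A Proof of Lemmas

**Proof of Lemma 4.1.** Exactly $jd^{t-1}$ true walks of length $t$ enter $v$ from $V_v^+\setminus W$. By separation, at least half of them are not $w$-ambiguous for any $w\in W\setminus V_v^+$.

Let $\pi$ be one of these, with first node $s$. It is the only true walk of length at most $t$ from $s$ to $v$, so it is a path. Moreover, $s$ has true distance at least $t$ to every $w\in W$. Otherwise appending $wv$ would give a competing walk.

Consider the event that $\pi$ is open and that no other seed is within true distance $t$ of $v$ or $t-1$ of $W$. At most $4d^T$ nodes are involved, so its probability is at least $\theta_0\theta^t/2$. On this event, $t_v=t$ and $\ell_{G^+}(w)\ge t$ for all $w\in W$. The cascade then determines $t$, $s$ and $\pi$, so these events are disjoint. Including the revelation of $v$, their total probability is at least
$$r\sum_{t=1}^T\frac{jd^{t-1}}2\cdot\frac{\theta_0\theta^t}2=\frac{jrb}4.\qquad\square$$

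**Proof of Lemma 4.2.** Let $\mathcal X$ be the set of all infections that are early for $H$, whether revealed or not. For $(k,u)\in\mathcal X$, let $\xi_u^k$ be the number of live edges leaving $u$ in cascade $k$. Let $\mathcal Y$ be the set of pairs $(k,v)$ at the heads of these edges.

Suppose $(k,v)$ is counted in $Z_H$. Then $v$ was infected by a true parent $u$ with
$$t_u^k=t_v^k-1<\ell_H^k(u).$$
Thus $(k,u)\in\mathcal X$, and $(k,v)$ is a revealed member of $\mathcal Y$. Consistency means that no member of $\mathcal X$ is revealed. Seeds are never early, so knowing them does not affect this event.

Put $a=1/(\theta\Delta)$. Averaging over the revelations gives
$$\mathbb E\big[\mathbf 1_{\{H\text{ consistent}\}}(1+a)^{Z_H}\,\big|\,\text{cascades}\big]\le(1-r)^{|\mathcal X|}(1+ar)^{|\mathcal Y\setminus\mathcal X|}\le\prod_{(k,u)\in\mathcal X}(1-r)(1+ar)^{\xi_u^k}.$$

Now expose all the seeds, which fixes every $\ell_H^k$. Then process the infected nodes in order of infection time, exposing the outgoing edges of each. Whether $(k,u)$ is early is known before its outgoing edges are exposed. Its factor in the product therefore has conditional mean at most
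$$(1-r)(1+\theta ar)^\Delta\le e^{-r+ar\theta\Delta}=1.$$
The partial products form a nonnegative supermartingale, so the full product has expectation at most one. By Markov's inequality, the probability in the lemma is at most $(1+a)^{-y}$. Finally, $\log(1+a)\ge a/(1+a)=1/(1+\theta\Delta)$. □

**Proof of Lemma 4.3.** *Part 1.* Since $\rho_j\le1$, we have $\Lambda\le\alpha$. There are $nd^i$ true walks of length $i$, so the average of $\rho_j(v)$ over $v$ is at most $r\sum_{i=0}^j\eta^i$. Hence
$$\Lambda\le r\sum_{t=1}^T\sum_{i=0}^{T-t}\eta^{t+i}=r\sum_{s=1}^Ts\eta^s\le Tr\alpha.$$

*Part 2.* We have $|B_t(z)|\le2dD^{T-1}$, so a true path of length $t$ is clean with probability at least $\frac{31}{32}\theta_0\theta^t$. If a path ending with $uz$ is clean, it is the unique shortest open path to $z$, and $u$ is the only true parent in the suspect set. Summing these disjoint events gives $31b/32$.

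If $w$ is a false parent, $A_{t-1}(w)$ contains no node with a true walk of length at most $t$ to $z$, because $G$ is tree-like. Its seeds are therefore independent of $\{t_z=t\}$. The probability that $w$ is a suspect is at most $\sum_t\theta_0\eta^t\cdot\theta_0D^{t-1}\le b/64$.

*Part 3.* Let the edge be $uv$, and fix an order on $V$. For a true path $\pi$ of length $t\le T$ ending with $uv$, let $\mathcal B(\pi,z)$ be the event that both of the following hold:

- The node $z$ is the first, in this order, of the revealed nodes reachable from $v$ by a live path of length at most $T-t$.
- The concatenation of $\pi$ with that path is clean.

On this event, $\pi$ is the unique shortest open path to $v$. So the events are disjoint over all pairs $(\pi,z)$. Put $x_z=\sum_\pi\mathbb P[\mathcal B(\pi,z)]$. Disjointness gives the assertion about $Z$.

For fixed $z$, all the concatenations have the same last edge, so (2) gives $x_z\le rb$. The first condition involves no seeds. It also involves no edge of $\pi$, since $G$ has no cycle of length at most $T$. Thus
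$$\sum_z\mathbb P[\mathcal B(\pi,z)]\ge\tfrac{31}{32}\,\theta_0\theta^t\rho_{T-t}(v).$$
Summing over the $d^{t-1}$ paths of each length gives $X\ge31\omega/32$. □

**Proof of Lemma 4.4.** *Part 1.* Consider each of the $d^t$ true paths of length $t$ to $w$. Require it to be open, with no other seed among the at most $2d^T$ nodes within true distance $t+1$ of $v$. These events are disjoint, imply $F_t$, and each has probability at least $\theta_0\theta^t/2$.

The event $F_t$ is determined by the seeds and the edges leaving nodes infected before time $t$. Given $F_t$, the edge $wv$ is therefore still live with probability $\theta$, and then $t_v=t+1$.

*Part 2.* Order the true paths of length $t$ to $w$, and partition $F_t$ according to the first open one, $\pi=(a_0,\dots,a_t)$. Condition on $\pi$ being open, which leaves the other variables independent. The corresponding part of $F_t$ is a decreasing event $\mathcal D$: no shorter or earlier path to $w$ is open, and no path of length at most $t$ to $v$ is open.

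Let $\mathcal U_1$ be the event that some path of length $t+1$ to $v$, node-disjoint from $\pi$, is open. Then $\mathbb P[\mathcal U_1]\le\theta_0\eta^{t+1}\le\theta/4$.

Let $i^*$ be the largest $i$ for which $a_i$ has a true walk of length $t+1-i$ to $v$, and call that walk $\psi$. If $\psi$ exists and shares no edge with $\pi$, let $\mathcal U_2$ be the event that $\psi$ is live. Otherwise let $\mathcal U_2$ be empty. Since $w$ is not a true parent, $i^*\le t-1$. So $\mathbb P[\mathcal U_2]\le\theta^2$, and $\mathcal U_2$ is empty when $t=0$.

Suppose $\mathcal D$ holds and $t_v=t+1$, and take a shortest open path $(c_0,\dots,c_{t+1}=v)$. If it avoids $\pi$, then $\mathcal U_1$ holds. Otherwise, since $t_{a_i}=t_{c_i}=i$, the paths meet only at equal indices, all at most $i^*$. By uniqueness of walks, the path follows $\pi$ from a meeting point to $a_{i^*}$ and then follows $\psi$. Thus $\mathcal U_2$ holds.

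Decreasing events are positively correlated under a product measure [Harris, 1960]. Therefore
$$\mathbb P[t_v\ne t+1\mid\mathcal D]\ge\mathbb P[\mathcal U_1^c]\,\mathbb P[\mathcal U_2^c].$$
For $t=0$ this is at least $1-\gamma_0$. For $t\ge1$ it is at least
$$(1-\theta/4)(1-\theta^2)\ge(1-\theta)(1+\theta/2)=1-\gamma_1.$$
Averaging over $\pi$ completes the proof. □

**Proof of Lemma 4.5.** Choose the version of each block independently and uniformly. The $C$ observations of a block can be coupled to agree under the two versions with probability at least $(1-\epsilon)^C\ge e^{-2\epsilon C}$. The optimal test for a block therefore errs with probability at least $e^{-2\epsilon C}/2$.

The posterior factorizes over blocks, so the optimal probability of identifying them all is at most $\exp(-Je^{-2\epsilon C}/2)$. This must be at least $1-\delta\ge e^{-2\delta}$, which gives $Je^{-2\epsilon C}\le4\delta$. □
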